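# Bounds and Exact Boundary Points for the Gaussian Cognitive Z-Interference Channel with a Cross Gain of Unknown Sign

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known capacity-achieving schemes for the Gaussian cognitive Z-interference channel relay the primary codeword coherently, so they need the sign of the cross gain. We ask what is achievable when the transmitters know only its magnitude $a$. Let $P_1$ and $P_2$ be the primary and cognitive powers. We show that Gaussian superposition coding with constant powers achieves the capacity region if and only if $a\le\sqrt{1+P_1}$. For $P_1\ge10$, $P_2\ge1/7$ and $a^2\ge8(1+P_1)$, we determine the boundary exactly at all primary rates up to $\frac12\log(a^2/8)$. There it is optimal for the two transmitters to serve the primary receiver in turns. The converse rests on a dimension-free entropy inequality, proved for an explicit range of weights, in which Gaussian vectors on complementary subspaces attain equality. It also gives exact boundary points of the three-message Gaussian Z channel with very strong crossover. The rest of the cognitive channel's boundary is located only to within $P_1/(2a^2)$ nat.

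## I. Introduction

In a cognitive interference channel, one of two transmitters knows the message of the other in advance [1]. It can therefore spend part of its power on helping the other, primary, user. In the Gaussian case, the capacity region at weak interference was found in [2], [3].

In the Gaussian cognitive Z-interference channel (GCZIC), only the primary receiver hears both transmitters. Capacity for gains slightly above one was obtained in [4], [5]. Vaezi and Vu [6] and Rini, Tuninetti and Devroye [7] showed that superposition coding is optimal for large gains, and [6] states this for all gains of magnitude at least $\sqrt{1+P_1}$.

These regions depend only on the magnitude of the cross gain, but the codes depend on its sign. With the wrong sign, the relayed copy of the primary codeword works against the original. Grover and Sahai [8] studied the loss that phase uncertainty causes in dirty paper coding against a primary signal. In the GCZIC the cognitive receiver hears no primary signal, and the uncertainty affects the help instead. *How should the cognitive transmitter help when it does not know the sign?*

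The obvious answer is to superimpose an independent codeword in place of the copy, which deletes the cross terms from the formulas of [6]. We show when this answer is right, and we find the right one on a part of the boundary where it fails.

First, we prove an entropy inequality for two vectors $V,X$ with $E[X|V]=0$. For $X=0$ it is a familiar consequence of the entropy power inequality (EPI); see [11]. In general, equality holds for Gaussian vectors that divide the space between them in any proportion. Related non-concave problems arise for the weak Z-interference channel, where power control helps [13], [15] and non-Gaussian inputs can beat Gaussian inputs of fixed power [14]. Our proof does not single-letterize. It shows that a maximizer in $\mathbb R^n$ has a spectral gap, which limits how far from Gaussian the maximizer can be.

Second, we show that deleting the cross terms gives the capacity region exactly when $a\le\sqrt{1+P_1}$.

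Finally, for large gains and an explicit range of slopes, we show that time division between the two sources of the primary signal is optimal. The same conclusion holds for the Gaussian Z channel [9]. Its capacity region is known for $1\le a^2\le1+P_1$ [10] and, to our knowledge, has been open for larger gains.

Section II gives the models and definitions. Section III states the entropy inequality, and Section IV derives the bounds and capacity results. Section V summarizes them. The inequality is proved in the Appendix.

## II. Channel Models, Definitions, and Existing Results

Logarithms are natural, $C(x)=\frac12\log(1+x)$, and $\bar\tau=1-\tau$. The letter $Z$ denotes standard Gaussian noise independent of the inputs. Standard coding theorems and the conditional EPI are used as in [22].

### A. The sign-blind GCZIC

The channel is
$$Y_1=X_1+\sigma aX_2+Z_1,\qquad Y_2=X_2+Z_2,\tag{1}$$
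where $a>0$ and $\sigma\in\{-1,1\}$ is constant. The messages $M_1,M_2$ are independent and uniform, and receiver $i$ wants $M_i$. The codewords $X_1(M_1)$ and $X_2(M_1,M_2)$ lie in $\mathbb R^n$ and satisfy $E|X_i|^2\le nP_i$, with $P_i>0$.

The primary receiver knows $\sigma$ and the transmitters do not. A rate pair is achievable if one sequence of codes has vanishing error probability for both signs. We write $\mathcal C$ for the capacity region.

When the sign is known, the superposition region of [6] is the union over $u\in[0,P_2]$ of the sets
$$R_1\le C\big((\sqrt{P_1}+a\sqrt u)^2\big),\quad R_2\le C(P_2)-C(u),\quad R_1+R_2\le C\big(P_1+a^2P_2+2a\sqrt{P_1u}\big).$$
We delete the cross terms from this region, and from the weak interference region of [2], [3].

**Definition 1.** For $a\ge1$, the *constant-power region* $\mathcal R_0$ is the union over $u\in[0,P_2]$ of the sets
$$R_1\le C(P_1+a^2u),\quad R_2\le C(P_2)-C(u),\quad R_1+R_2\le C(P_1+a^2P_2).\tag{2}$$
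For $a<1$ it is the union of the sets
$$R_1\le C(P_1+a^2P_2)-C\big(a^2(P_2-u)\big),\quad R_2\le C(P_2-u).\tag{3}$$

### B. The Gaussian Z channel

This is (1) with $\sigma=1$ known to all terminals and with no cognition [9], [10]. There are three independent messages. Transmitter 1 sends to receiver 1 at rate $R_{11}$. Transmitter 2 sends to receiver 1 at rate $R_{21}$ and to receiver 2 at rate $R_2$.

### C. Weights

We will maximize $R_1+\mu R_2$. For $1<\mu<a^2$, put
$$q=\frac{a^2-\mu}{a^2(\mu-1)},\qquad K=C(a^2q)-\mu C(q)=\max_{Q\ge0}\,\big[C(a^2Q)-\mu C(Q)\big]>0.\tag{4}$$
Let $p>0$ be the solution of
$$C(p)-\frac{p}{2(1+p)}=K.\tag{5}$$
The left side increases from $0$ to $\infty$. Hence $p$ is unique, and it is continuous and strictly decreasing in $\mu$.

**Definition 2.** Let $\gamma(\mu)=3-\frac4{\mu+1}-\frac2\mu$. A weight $\mu\in(1,a^2)$ is *admissible* if
$$\Big(1-\frac1{a^2}\Big)\Big(1-\frac\mu{a^2}\Big)\gamma(\mu)\ge2.\tag{6}$$

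Admissible weights exceed $5$. Every $\mu$ with $8\le\mu\le a^2/9$ is admissible, because $\frac{71}{72}\cdot\frac89\cdot\frac{83}{36}>2$.

## III. An Entropy Inequality That Is Tight for Time Division

### A. The inequality

**Theorem 1.** *Let $\mu$ be admissible. Let $V,X$ be random vectors in $\mathbb R^n$ with finite second moments and $E[X|V]=0$. Then*
$$I(V,X;\,aV+X+Z)-\mu I(V;V+Z)\le nK+\frac{E|X|^2}{2(1+p)}.\tag{7}$$
*Equality holds if $V$ and $X$ are independent centered Gaussian vectors with covariances $q\Pi$ and $p(I-\Pi)$, for any orthogonal projection $\Pi$.*

The proof is in Appendix C. We perturb a maximizer and find that its error of nonlinear estimation can fall below the linear one only in coordinates that $V$ and $X$ both occupy. The two lemmas below show that this overlap costs more than it gains.

### B. Two auxiliary bounds

**Lemma 1.** *Let $\mu\ge2$, and let $V$ be centered with covariance $\mathrm{diag}(Q_1,\dots,Q_n)$. Put $Y=V+Z$ and $m_i=E(V_i-E[V_i|Y])^2$. Suppose that*
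$$\mathrm{Var}\,E[\xi(V)|Y]\le\frac1\mu\mathrm{Var}\,\xi(V)\tag{8}$$
*for every square-integrable $\xi$. Then $Q_i/(1+Q_i)\le1/\mu$ for all $i$, and*
$$2I(V;Y)\ge\sum_{i=1}^n\Big[\log(1+Q_i)-\frac1{\gamma(\mu)}\Big(\frac{Q_i}{1+Q_i}-m_i\Big)\Big].$$

The idea of using a spectral gap along the heat flow comes from the improved logarithmic Sobolev inequality of Fathi, Indrei and Ledoux [17]. Their constant corresponds to $\gamma\to2$ as $\mu\to\infty$, which just misses (6). The proof in Appendix A gains one more Hermite degree and gives $\gamma\to3$.

**Lemma 2.** *Let $2\le\mu<a^2$. Then*
$$p<a^2q,\qquad(\mu-1)(1+p)<a^2,\qquad\mu(1+p)\ge a^2+\frac p2.\tag{9}$$
*Moreover, for all $Q,y\ge0$,*
$$\log\big(1+a^2Q+(1+p)y\big)-y-\mu\log(1+Q)+\frac{Qy}{2(1+Q)}\le2K.\tag{10}$$

Without its last term on the left, (10) is (7) for scalar Gaussian inputs. That term is the cost of overlap. The proof is in Appendix B.

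## IV. Bounds and Capacity Results for the Sign-Blind GCZIC

### A. Outer bounds

**Lemma 3.** *Every $(R_1,R_2)\in\mathcal C$ satisfies $R_2\le C(P_2)$ and*
$$R_1+C\big(\min(a^2,1)(e^{2R_2}-1)\big)\le C(P_1+a^2P_2).\tag{11}$$
*If $a>1$, it also satisfies*
$$R_2\le C(P_2)-C\Big(\frac{e^{2R_1}-1}{a^2}\Big)+\frac{P_1}{2a^2}\tag{12}$$
*and, for every admissible $\mu$,*
$$R_1+\mu R_2\le\mu C(P_2)+K+\frac{P_1}{2(1+p)}.\tag{13}$$

*Proof.* Draw $\sigma$ uniformly, independently of the messages. Put $V=X_2$, $X=\sigma X_1$ and $W=\sigma Y_1=aV+X+Z$. Then $E[X|V,M_2]=0$.

Since $V$ and $X$ are uncorrelated, Fano's inequality gives
$$nR_1+I(V;aV+Z|M_1)\le I(M_1,M_2;W|\sigma)+o(n)\le nC(P_1+a^2P_2)+o(n).$$
It also gives $I(V;V+Z|M_1)\ge nR_2-o(n)$. Now (11) follows by data processing if $a\ge1$, and by the conditional EPI if $a<1$.

Again by Fano's inequality,
$$nR_1\le I(V,X;W|M_2)+o(n),\qquad nR_2\le nC(P_2)-I(V;Y_2|M_2)+o(n).\tag{14}$$
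In particular $R_2\le C(P_2)$. Applying Theorem 1 for each value of $M_2$ and averaging gives (13).

For (12) we use the regularity of smoothed densities, in the manner of [18]. Let $f$ be the density of $Y_2$ given a value of $M_2$. It is a mixture of unit Gaussians, so $-\nabla^2\log f\preceq I$. Bound entropy by cross entropy against $f$, expand to second order, and use $E[X|Y_2,M_2]=0$. This gives
$$h(Y_2+X/a\,|\,M_2)\le h(Y_2|M_2)+\frac{nP_1}{2a^2}.$$
Given $M_2$, the vector $Y_2+X/a$ is distributed as $W/a$ plus independent Gaussian noise of variance $1-a^{-2}$. By the conditional EPI and (14), the left side is at least $h(Z)+nC\big((e^{2R_1}-1)/a^2\big)-o(n)$. The second part of (14) now gives (12). ∎

### B. Inner bounds

**Lemma 4.** *We have $\mathcal R_0\subseteq\mathcal C$. If $0<\tau\le1$, $1+P_1/\tau\le a^2$ and $0\le u\le P_2$, then $\mathcal C$ also contains*
$$R_1=\tau C(P_1/\tau)+\bar\tau C(a^2u),\qquad R_2=C(P_2)-\bar\tau C(u).\tag{15}$$

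*Proof.* All codebooks are independent and Gaussian. The ensemble error probability is then the same for both signs, so some code is good for both.

For (2), send $X_1(m_1)$ and $X_2=V(m_1)+U(m_2)$, where $V$ and $U$ have powers $u$ and $P_2-u$. Receiver 2 treats $V$ as noise. Receiver 1 sees a multiple access channel with powers $P_1+a^2u$ and $a^2(P_2-u)$. Its constraint $R_2\le C(a^2(P_2-u))$ is redundant for $a\ge1$.

For (3), split $M_1$ in two. Receiver 1 first decodes the part sent by transmitter 1, at rate $C(P_1/(1+a^2P_2))$. What remains is a degraded broadcast channel in which receiver 1 is the weaker user. Superposition coding adds $C(a^2P_2)-C(a^2(P_2-u))$ to its rate.

For (15), split both messages between two time slots.

- In a fraction $\tau$ of the time, transmitter 1 uses power $P_1/\tau$, and transmitter 2 sends only its own message. Since $a^2\ge1+P_1/\tau$, receiver 1 can decode and remove that signal. The rates are $C(P_1/\tau)$ and $C(P_2)$.
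- In the remaining time, transmitter 1 is silent and transmitter 2 broadcasts at rates $C(a^2u)$ and $C(P_2)-C(u)$. ∎

### C. When constant powers achieve capacity

**Theorem 2.** *$\mathcal C=\mathcal R_0$ if and only if $a\le\sqrt{1+P_1}$.*

*Proof.* For $a<1$, the region (3) is described by (11) and $R_2\le C(P_2)$.

For $1\le a^2\le1+P_1$, the function $C(P_1+a^2u)-C(u)$ is nonincreasing. Choose $u$ so that the second bound in (2) is an equality. The first bound then follows from the third, and $\mathcal R_0$ again coincides with the outer bound.

For $a^2>1+P_1$ the same function is increasing, so the third bound in (2) is redundant. Fix $0<u<P_2$ and a small $\epsilon>0$. Replace $(P_1,u)$ by $(P_1-a^2\epsilon,u+\epsilon)$ in one half of the block and by $(P_1+a^2\epsilon,u-\epsilon)$ in the other. This achieves $R_1=C(P_1+a^2u)$ together with
$$R_2=C(P_2)-\tfrac12C(u+\epsilon)-\tfrac12C(u-\epsilon)>C(P_2)-C(u).$$
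That pair is outside $\mathcal R_0$. ∎

### D. The exact boundary at very strong interference

The last step of this proof moved the two sources of the primary signal slightly apart in time. For admissible weights, it is optimal to separate them completely.

**Theorem 3.** *Let $\mu$ be admissible, with $p\ge P_1$ and $q\le P_2$. Then*
$$\max_{\mathcal C}\,(R_1+\mu R_2)=\mu C(P_2)+C(p)-\frac{p-P_1}{2(1+p)}.\tag{16}$$
*With $\tau=P_1/p$, the maximum is attained at*
$$R_1=\tau C(p)+\bar\tau C(a^2q),\qquad R_2=C(P_2)-\bar\tau C(q).\tag{17}$$

*Proof.* By (5), the right sides of (13) and (16) are equal. By (9), $1+p<a^2$, so Lemma 4 shows that (17) is achievable. Its weighted sum is $\mu C(P_2)+\tau C(p)+\bar\tau K$, which equals (16) by (5). ∎

**Corollary 1.** *Let $P_1\ge10$, $P_2\ge1/7$ and $a^2\ge8(1+P_1)$. There is a unique $\mu_c>8$ at which $p=P_1$. As $\mu$ decreases from $\mu_c$ to $8$, the pair (17) traces the boundary of $\mathcal C$ from the corner $(C(P_1),C(P_2))$ to a point with $R_1>\frac12\log(a^2/8)$. The corner maximizes $R_1+\mu R_2$ if and only if $\mu\ge\mu_c$, and*
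$$\frac{a^2+P_1/2}{1+P_1}\le\mu_c<1+\frac{a^2}{1+P_1}.\tag{18}$$

*Proof.* By (9), $p>P_1$ at $\mu=8$, and $p<P_1$ at $\mu=1+a^2/(1+P_1)$. Thus $\mu_c$ exists, and (9) gives (18). Since $\mu_c<\frac98\cdot\frac{a^2}{11}<\frac{a^2}9$, every $\mu\in[8,\mu_c]$ is admissible. For these weights $q<1/(\mu-1)\le P_2$, so Theorem 3 applies.

The pair (17) is continuous in $\mu$ and equals the corner at $\mu_c$. At $\mu=8$, (9) gives $R_1\ge C(p)>\frac12\log(a^2/8)$.

The corner has the largest possible $R_2$, so if it is optimal for one weight, it is optimal for all larger weights. It is optimal at $\mu_c$. For $8\le\mu<\mu_c$, strict concavity of $C$ shows that (16) exceeds $C(P_1)+\mu C(P_2)$. ∎

For comparison, the corresponding slope of $\mathcal R_0$ at the corner is $a^2/(1+P_1)$. By (11), the primary rates that Corollary 1 leaves undetermined form an interval of length at most $C(8P_2)$, however large $a$ is.

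**Corollary 2.** *Under the assumptions of Theorem 3, the largest value of $R_{11}+R_{21}+\mu R_2$ on the Gaussian Z channel is the right side of (16). It is attained at $R_{11}=\tau C(p)$, $R_{21}=\bar\tau C(a^2q)$, $R_2=C(P_2)-\bar\tau C(q)$.*

*Proof.* In the scheme for (15), no part of a message is used by both transmitters, so the triple is achievable. For the converse, take $V=X_2$ and $X=X_1-EX_1$. Independence gives $E[X|V,M_2]=0$, and (14) holds with $R_{11}+R_{21}$ in place of $R_1$. Theorem 1 gives (13) as before. ∎

## V. Summary

Table I collects the results. At very strong interference with a known sign, the cognitive transmitter should repeat the primary codeword. Without the sign, on the part of the boundary in Theorem 3, it is optimal for it to help only while the primary transmitter is silent.

**Table I. Results for the sign-blind GCZIC**

| Range | Result | Technique | Reference |
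|---|---|---|---|
| $a\le\sqrt{1+P_1}$ | $\mathcal C=\mathcal R_0$ | superposition | Theorem 2 |
| $a>\sqrt{1+P_1}$ | $\mathcal C$ exceeds $\mathcal R_0$, by at most $P_1/(2a^2)$ in $R_2$ | superposition with power control | Theorem 2, (11), (12) |
| $a^2\ge8(1+P_1)$, $P_1\ge10$, $P_2\ge1/7$ | exact boundary for $R_1\le\frac12\log(a^2/8)$ | taking turns | Corollary 1 |

The second row shows that the gain over constant powers is small when $a$ is large. We have not determined the whole region for $a>\sqrt{1+P_1}$, and we do not know whether Theorem 1 holds without (6).

## VI. Appendix

We use three known facts. The inputs have finite second moments, and a tilde denotes the error of the conditional mean given the output.

**(F1)** The derivative of $I(S;(H+\epsilon H')S+Z)$ at $\epsilon=0$ is $E[H\tilde S\cdot H'\tilde S]$ [20]. If independent $\mathcal N(0,t)$ noise is added to coordinate $i$ of $S$, the derivative of $h(S+Z)$ at $t=0$ is $\frac12(1-E\tilde S_i^2)$. This is de Bruijn's identity.

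**(F2)** Let $Y(s)=\sqrt sV+Z$, $\Sigma=\mathrm{Cov}(V|Y(s))$ and $m_i(s)=E\Sigma_{ii}$. Then $2I(V;Y(1))=\sum_i\int_0^1m_i(s)\,ds$ [19]. For $s>0$, the Jacobian of $y\mapsto E[V|Y(s)=y]$ is $\sqrt s\,\Sigma$, and $m_i'(s)=-\sum_jE\Sigma_{ij}^2$ [20], [21]. These moments are finite because $s\Sigma=\mathrm{Cov}(Z|Y(s))$.

**(F3)** If $S_k\to S$ weakly with bounded second moments, then $h(S_k+Z)\to h(S+Z)$; see [12].

### A. Proof of Lemma 1

Put $k=1/\mu$. Linear estimation gives $\mathrm{Var}\,E[V_i|Y]\ge Q_i^2/(1+Q_i)$, so (8) implies $Q_i/(1+Q_i)\le k$.

Fix $s\in(0,1]$. By data processing, (8) also holds for $Y(s)$. An operator and its adjoint have the same norm, so
$$\mathrm{Var}\,E[g(Y(s))|V]\le k\,\mathrm{Var}\,g(Y(s))\tag{19}$$
for every square-integrable $g$.

The Hermite expansion gives $\mathrm{Var}f(Z)\le\frac12E|\nabla f(Z)|^2+\frac12|E\nabla f(Z)|^2$. Indeed, the right side counts the component of degree one once, and that of degree $j\ge2$ with weight $j/2$.

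Suppose that $E\nabla g(Y(s))=0$. Apply the Hermite bound conditionally on $V$, and apply (19) to $g$ and to each of its partial derivatives. This gives
$$(1-k)\mathrm{Var}\,g\le E\,\mathrm{Var}(g|V)\le\frac{1+k}2E|\nabla g|^2.\tag{20}$$

Let $l(s)=Q_i/(1+sQ_i)$ be the least error of a linear estimate of $V_i$ from $Y(s)$, and put $d(s)=l(s)-m_i(s)\ge0$. Choose
$$g(y)=E[V_i|Y(s)=y]-b\cdot y,\qquad b_j=\sqrt s\,E\Sigma_{ij}.$$
By (F2), $E\nabla g=0$ and $E|\nabla g|^2=s\sum_j\mathrm{Var}\,\Sigma_{ij}$. By orthogonality,
$$\mathrm{Var}\,g=E(V_i-b\cdot Y(s))^2-m_i(s)\ge d(s).$$
So (F2) and (20) yield
$$d'\ge-l^2+m_i^2+\sum_j\mathrm{Var}\,\Sigma_{ij}\ge-2ld+\frac{2(1-k)}{(1+k)s}\,d.$$
Since $sl(s)\le k$, we obtain
$$sd'\ge\Big(\frac{2(1-k)}{1+k}-2k\Big)d=(\gamma(\mu)-1)\,d.$$
Hence $d(s)\le s^{\gamma(\mu)-1}d(1)$, and $\int_0^1m_i(s)\,ds\ge\log(1+Q_i)-d(1)/\gamma(\mu)$. Summing over $i$ proves the lemma. ∎

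### B. Proof of Lemma 2

Stationarity in (4) gives
$$\frac{a^2q}{1+a^2q}=\frac{\mu q}{1+q}<\mu\log(1+q).$$
Thus the left side of (5), evaluated at $a^2q$, exceeds $K$, and so $p<a^2q$. As $1+a^2q=(a^2-1)/(\mu-1)$, the second bound in (9) follows.

Put $N=a^{-2}$ and $D=N(1+p)$, so that $N<D<1$. By (4) and (5),
$$\log(Q+N)-\mu\log(1+Q)\le F:=\log D-1+\frac ND\qquad(Q\ge0).\tag{21}$$
Choose $t>0$ with $D=e^t-(1-N)e^{-t}$, and take $Q=e^{2t}-1$. Then $Q+N=De^t$, and (21) gives
$$(2\mu-1)tD\ge D-N=2\sinh t-N(1-e^{-t})\ge(2-N)t.$$
Therefore
$$\mu\ge\frac12+\frac{2-N}{2D},\tag{22}$$
which is the third bound in (9).

Now let $z=Q/(1+Q)$ and $\theta=1-z/2$. Inequality (10) reads
$$\log(Q+N+Dy)-\theta y-\mu\log(1+Q)\le F.$$
The quantity $\theta(Q+N)=N+\frac12[Q+(1-N)z]$ increases from $N$ to $\infty$. Let $z_1$ be the value of $z$ at which it equals $D$.

For $z\ge z_1$, the best $y$ is $0$, and (21) applies. For $z\le z_1$, the maximum over $y$ equals $F+G(z)$, where
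$$G(z)=-\log\Big(1-\frac z2\Big)+\frac1{2D}\Big[\frac z{1-z}+(1-N)z\Big]+\mu\log(1-z).$$
We have $G(0)=0$, and $G(z_1)\le0$ by the previous case. Consider
$$(1-z)G'(z)=\frac{1-z}{2-z}+\frac1{2D}\Big[\frac1{1-z}+(1-N)(1-z)\Big]-\mu.$$
Its second derivative is $D^{-1}(1-z)^{-3}-2(2-z)^{-3}>0$, and its value at $0$ is nonpositive by (22). So $G'$ changes sign at most once, from negative to positive. It follows that $G\le0$ on $[0,z_1]$. ∎

### C. Proof of Theorem 1

The statement about equality follows from (4) and (5) in a basis that diagonalizes $\Pi$. For the inequality, write $W=aV+X+Z$, $Y=V+Z$ and $N=a^{-2}$. For $0<\eta<1$, let
$$\Phi_\eta=I(V,X;W)-\mu I(V;Y)-\frac{E|X|^2}{2(1+p)}-\frac\eta2E|V|^2.$$
We show that $\sup\Phi_\eta\le n(K+O(\eta))$, where the implied constant depends only on $a$ and $\mu$. Letting $\eta\to0$ for a fixed pair $(V,X)$ then proves (7).

*1) A maximizer exists.* The first term of $\Phi_\eta$ grows at most logarithmically in the second moments. A maximizing sequence therefore has bounded second moments and a weakly convergent subsequence. The conditions $E[Xf(V)]=0$, for bounded continuous $f$, pass to the limit by uniform integrability. By (F3) and lower semicontinuity of second moments, the limit is a maximizer.

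The penalty forces $EV=0$. After a rotation, $V$ has covariance $\mathrm{diag}(Q_i)$. Put $y_i=EX_i^2/(1+p)$, and define $m_i$ as in Lemma 1.

*2) Reweighting.* We use the multiplicative perturbation of [16]. Multiply the law of $(V,X)$ by $1+\epsilon\xi(V)$, where $\xi$ is bounded and has mean zero. This preserves $E[X|V]=0$, and the penalties are affine in $\epsilon$.

The density of $Y$ is multiplied by $1+\epsilon E[\xi|Y]$, so the second derivative of $h(Y)$ at $\epsilon=0$ is $-\mathrm{Var}\,E[\xi|Y]$. The same holds for $W$. Maximality gives
$$\mu\,\mathrm{Var}\,E[\xi|Y]\le\mathrm{Var}\,E[\xi|W]\le\mathrm{Var}\,\xi.\tag{23}$$
By approximation, (23) holds for all square-integrable $\xi$. Thus Lemma 1 applies, and in particular $Q_i\le1$.

Since $E[V_iX_i]=0$, we have $EW_i^2=1+a^2Q_i+(1+p)y_i$. Bound $h(W)$ by the sum of the corresponding Gaussian entropies. With $d_i=Q_i/(1+Q_i)-m_i$, Lemma 1 gives
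$$2\Phi_\eta\le\sum_i\Big[\log\big(1+a^2Q_i+(1+p)y_i\big)-y_i-\mu\log(1+Q_i)+\frac{\mu d_i}{\gamma(\mu)}\Big].\tag{24}$$

*3) Scaling and adding noise.* Fix $i$ and omit it from $Q,m,y,d$. Let $\tilde V,\tilde X$ be the errors in estimating $V_i,X_i$ from $W$. Put $T=a\tilde V+\tilde X$ and $x=\mu m+\eta Q$.

Multiplying $V_i$ or $X_i$ by $1+\epsilon$ preserves the constraint. So (F1) gives
$$aE[T\tilde V]=x,\qquad E[T\tilde X]=y,\qquad ET^2=x+y\le1.\tag{25}$$
The last bound holds because $W_i$ itself estimates $aV_i+X_i$ with mean-square error $1$.

Adding independent centered Gaussian noise to $X_i$ or to $V_i$ also preserves the constraint, and cannot increase $\Phi_\eta$. By (F1),
$$1-x-y\le\frac1{1+p},\qquad a^2(1-x-y)\le\mu(1-m)+\eta.$$
The first of these inequalities and (9) imply $x+y\ge1-\mu N>0$. The second can be written as
$$1-\mu N\le\mu(1-N)m+y+O(\eta).\tag{26}$$

*4) Nonlinear estimation gains only through overlap.* By (25) and the Cauchy–Schwarz inequality,
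$$a^2E\tilde V^2\ge\frac{x^2}{x+y}=x-\frac{xy}{x+y}\ge x-\frac{xy}{1-\mu N}.$$
The first inequality of (23), with $\xi=V_i$, says that $\mu(Q-m)\le Q-E\tilde V^2$. Combining the two bounds and using $m\le Q$, we get
$$(\mu-1)Q\le\mu(1-N)m+\frac{\mu N}{1-\mu N}\,Qy+O(\eta).\tag{27}$$
Adding $Q$ times (26) to (27) gives
$$\mu(1-N)\big[Q-(1+Q)m\big]\le\frac{Qy}{1-\mu N}+O(\eta).$$
The bracket equals $(1+Q)d$. By the admissibility condition (6),
$$\frac{\mu d}{\gamma(\mu)}\le\frac{Qy}{2(1+Q)}+O(\eta).$$
Insert this into (24) and apply (10) to each coordinate. The result is $\Phi_\eta\le n(K+O(\eta))$. ∎

## References

[1] N. Devroye, P. Mitran, and V. Tarokh, "Achievable rates in cognitive radio channels," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[2] A. Jovičić and P. Viswanath, "Cognitive radio: An information-theoretic perspective," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[3] W. Wu, S. Vishwanath, and A. Arapostathis, "Capacity of a class of cognitive radio channels: Interference channels with degraded message sets," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

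[4] J. Jiang, I. Marić, A. Goldsmith, S. Shamai, and S. Cui, "On the capacity of a class of cognitive Z-interference channels," arXiv:1007.1811.

[5] S. Rini, D. Tuninetti, and N. Devroye, "New results on the capacity of the Gaussian cognitive interference channel," arXiv:1007.1243.

[6] M. Vaezi and M. Vu, "Superposition coding-based bounds and capacity for the cognitive Z-interference channels," arXiv:1101.1920.

[7] S. Rini, D. Tuninetti, and N. Devroye, "A new capacity result for the Z-Gaussian cognitive interference channel," arXiv:1102.3226.

[8] P. Grover and A. Sahai, "On the need for knowledge of the phase in exploiting known primary transmissions," in *Proc. IEEE DySPAN*, 2007.

[9] S. Vishwanath, N. Jindal, and A. Goldsmith, "The 'Z' channel," in *Proc. IEEE GLOBECOM*, 2003.

[10] H.-F. Chong, M. Motani, and H. K. Garg, "Capacity theorems for the 'Z' channel," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

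[11] T. Liu and P. Viswanath, "An extremal inequality motivated by multiterminal information-theoretic problems," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[12] Y. Geng and C. Nair, "The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[13] M. H. M. Costa, "Noisebergs in Z-Gaussian interference channels," in *Proc. Information Theory and Applications Workshop*, 2011.

[14] E. Abbe and L. Zheng, "A coordinate system for Gaussian networks," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[15] M. Costa, C. Nair, D. Ng, and Y. N. Wang, "On the structure of certain non-convex functionals and the Gaussian Z-interference channel," in *Proc. IEEE ISIT*, 2020.

[16] A. Gohari and V. Anantharam, "Evaluation of Marton's inner bound for the general broadcast channel," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

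[17] M. Fathi, E. Indrei, and M. Ledoux, "Quantitative logarithmic Sobolev inequalities and stability estimates," *Discrete Contin. Dyn. Syst.*, vol. 36, 2016.

[18] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[19] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[20] D. P. Palomar and S. Verdú, "Gradient of mutual information in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[21] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[22] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.
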